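# LIPSCHITZ-TYPE PSEUDOMONOTONE EQUILIBRIUM PROBLEMS AND THE SMOOTHNESS OF BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extragradient methods for pseudomonotone equilibrium problems rest on Mastroeni's Lipschitz-type condition. We determine the Banach spaces in which every such problem can be rewritten, with the same residual at every point, as an inclusion $0\in Fx+\partial\varphi(x)$ with a regular single-valued operator $F$. The feasible set is bounded, the bifunction satisfies the usual convexity and semicontinuity assumptions, and the potential $\varphi$ need not be convex. The operator can always be chosen uniformly continuous if and only if the space is superreflexive. For $0<\alpha<1$, it can always be chosen $\alpha$-Hölder if and only if the space has an equivalent norm with modulus of smoothness of power type $1+\alpha$. Power type $2$ gives the modulus $t\log(1/t)$, and no infinite dimensional space allows a better one. This determines the optimal modulus in every space $L^s[0,1]$.

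**Keywords.** Pseudomonotone equilibrium problem; Lipschitz-type condition; Mixed variational inequality; Superreflexive space; Martingale type.

**2020 Mathematics Subject Classification.** 47H05, 47J20, 46B20.

## 1. Introduction

Let $X$ be a real Banach space, let $C\subset X$ be nonempty, closed and convex, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem for $f$ has the solution set
$$EP(f)=\{x\in C: f(x,y)\ge0,\ \forall y\in C\}.$$
This is the set of zeros of the diagonal subdifferential
$$T_f(x)=\{\xi\in X^*:\langle\xi,y-x\rangle\le f(x,y),\ \forall y\in C\}.$$
We call $\operatorname{dist}(0,T_f(x))$ the residual at $x$.

In 2003, Mastroeni [1] introduced the Lipschitz-type condition
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2,\quad\forall x,y,z\in C.\tag{1.1}$$
In 2008, Tran, Muu and Nguyen [2] used it to extend the extragradient method to pseudomonotone bifunctions. In 2013, Anh [3] combined that method with a fixed point iteration. In 2019, Wang, Zhang, Wang and Guo [4] obtained weakly and strongly convergent algorithms for two such bifunctions linked by a bounded linear operator between Hilbert spaces.

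The standard source of bifunctions satisfying (1.1) is the mixed variational inequality
$$f(x,y)=\langle Fx,y-x\rangle+\varphi(y)-\varphi(x),\tag{1.2}$$
with $F$ Lipschitz and $\varphi$ convex. All the Lipschitz-type examples in [4] have this form, with $\varphi=0$. It is therefore natural to ask how much more general the problems covered by these algorithms are. Is there always a potential whose removal leaves a regular operator?

Diagonal subdifferentials of monotone and pseudomonotone bifunctions were studied in [5, 6], and proximal mappings under Lipschitz-type conditions in [7]. The results closest to our question come from analysis. In $\mathbb R^n$, the Helmholtz decomposition locally writes a field with bounded curl as a gradient plus a log-Lipschitz field, with constants depending on $n$. By the results of Preiss [8] and McMullen [9] on the divergence equation, a Lipschitz field is not always possible, even in the plane. On an interval, almost additive functions of two variables are described by the sewing lemma, whose critical case also loses a logarithm; see Broux and Zambotti [10]. For single functions in infinite dimensions, Lasry and Lions [11] gave a smoothing method in Hilbert spaces. Cepedello Boiso [12] characterized superreflexivity through the approximation of Lipschitz functions by differences of convex functions.

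In this paper, we show that the answer is governed by the geometry of $X$. We consider bounded sets $C$, bifunctions satisfying conditions (b1)–(b3) and (b4′) below, and decompositions in the sense of Definition 2.1, where $\varphi$ need not be convex. Theorem 3.8 states the following.

- A uniformly continuous $F$ always exists if and only if $X$ is superreflexive.
- For $0<\alpha<1$, an $\alpha$-Hölder $F$ always exists if and only if $X$ is $(1+\alpha)$-smoothable.
- A log-Lipschitz $F$ always exists if $X$ is $2$-smoothable. No infinite dimensional space allows a better modulus.

Thus the loss in the regularity of $F$, compared with (1.2), is a logarithm in $L^s$ for $2\le s<\infty$ and a power for $1<s<2$. In $L^1$, even uniform continuity is lost. The main tool is a decomposition theorem for almost additive bifunctions on arbitrary bounded closed subsets of a $p$-smooth space. Its proof uses neither a measure nor an inner product.

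## 2. Preliminaries

From now on, $C$ is bounded, closed and convex, with diameter $d>0$, unless stated otherwise. Balls $B(x,r)$ are closed. We use the following conditions, of which (b1)–(b4) are those of [4]:

(b1) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;

(b2) (1.1) holds with $c_1=c_2=c>0$;

(b3) $f(x,\cdot)$ is convex and subdifferentiable on $C$ for each $x\in C$;

(b4) $f$ is sequentially weakly continuous on $C\times C$;

(b4′) for each $y\in C$, $f(\cdot,y)$ is upper semicontinuous on every triangle, possibly degenerate, contained in $C$.

Clearly (b4) implies (b4′). For $\varphi:C\to\mathbb R$, let $\partial\varphi(x)$ be the Fréchet subdifferential relative to $C$. It is the norm closed set of all $\eta\in X^*$ such that
$$\varphi(y)\ge\varphi(x)+\langle\eta,y-x\rangle-o(\|y-x\|)\quad\text{as }y\to x,\ y\in C.$$

**Definition 2.1.** A *mixed form* of $f$ is a pair $F:C\to X^*$, $\varphi:C\to\mathbb R$ such that $\varphi$ is continuous on every segment and, for all $x\in C$,
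$$\emptyset\ne Fx+\partial\varphi(x)\subset T_f(x),\qquad \operatorname{dist}(0,Fx+\partial\varphi(x))=\operatorname{dist}(0,T_f(x)).$$

For a mixed form, $EP(f)=\{x\in C:0\in Fx+\partial\varphi(x)\}$. We put
$$\omega_F(t)=\sup\{\|Fx-Fy\|:x,y\in C,\ \|x-y\|\le t\}.$$
This function is subadditive, since $C$ is convex. For any bifunction $g$, we write
$$\Delta_g(x,y,z)=g(x,y)+g(y,z)-g(x,z).$$

Let $1<p\le2$. The space $X$ is *$p$-smooth* if, for some $S\ge1$,
$$\|x+h\|^p+\|x-h\|^p\le2\|x\|^p+2S\|h\|^p,\quad\forall x,h\in X.\tag{2.1}$$
This is equivalent to a modulus of smoothness of power type $p$. The space is *$p$-smoothable* if it has an equivalent $p$-smooth norm. For $1<s<\infty$, the space $L^s$ is $\min\{s,2\}$-smooth [13].

A *dyadic martingale* is a finite sequence $Y_0=0$, $Y_n=Y_{n-1}+\varepsilon_nh_n$, $1\le n\le N$. Here the $\varepsilon_n$ are independent symmetric signs, and $h_n\in X$ depends only on $\varepsilon_1,\dots,\varepsilon_{n-1}$.

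**Lemma 2.2.** [14] *A Banach space is superreflexive if and only if it is $p$-smoothable for some $p>1$. If, for some $B$, all its dyadic martingales satisfy $\mathbb E\|Y_N\|^p\le B\,\mathbb E\sum_n\|h_n\|^p$, then it is $p$-smoothable.*

**Lemma 2.3.** [15] *If $X$ is not superreflexive, then for every $m$ there are $x_1,\dots,x_m$ and $x_1^*,\dots,x_m^*$ in the unit balls of $X$ and $X^*$ such that $\langle x_i^*,x_j\rangle=1/2$ for $i\le j$ and $\langle x_i^*,x_j\rangle=0$ for $i>j$.*

The next lemma is Mazur's construction of basic sequences, applied to subspaces. For this construction and for the theorems of John and Dvoretzky, see [16].

**Lemma 2.4.** *Suppose that, for each $n$, every closed subspace of finite codimension in $X$ contains a finite dimensional subspace with a given property $(P_n)$. Then there are finite dimensional subspaces $X_n$ with property $(P_n)$ such that $\|x_j\|\le4\|\sum_nx_n\|$ for every $j$ and every finite sum with $x_n\in X_n$.*

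**Lemma 2.5.** [17, 18] *A monotone mapping $\beta$ defined almost everywhere on an open convex subset of $\mathbb R^2$ is differentiable almost everywhere, relative to its domain. Its distributional curl is the function given by its pointwise curl.*

Indeed, by [17], $\beta$ is differentiable almost everywhere and locally of bounded variation, and the symmetric part of $D\beta$ is nonnegative. By [18], the singular part of $D\beta$ has a density of rank one. A rank one matrix with nonnegative symmetric part is symmetric, so the singular part does not contribute to the curl.

A direction $v$ is *feasible* at $x$ if $x+tv\in C$ for some $t>0$. Under (b1) and (b3), the derivative $f'(x;v)=\lim_{t\downarrow0}f(x,x+tv)/t$ is finite and sublinear on the feasible directions. Moreover, $f'(x;y-x)\le f(x,y)$.

**Lemma 2.6.** *Assume* (b1)–(b3).

(i) *If $n$ is a power of $2$ and $x_0,\dots,x_n\in C$ satisfy $\|x_{i+1}-x_i\|\le l$, then*
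$$f(x_0,x_n)\le\sum_{i<n}f(x_i,x_{i+1})+c(nl)^2.$$

(ii) *If $v=y-x$ is feasible at $y$, then*
$$f'(x;v)\le f'(y;v)+2c\|v\|^2,\qquad f(x,y)\le f'(y;v)+3c\|v\|^2.$$

*Proof.* Part (i) follows by induction, on applying (b2) to $x_0,x_{n/2},x_n$.

For (ii), let $n$ be a large power of $2$, and put $x_i=x+iv/n$ and $a_i=f(x_i,x_{i+1})$. Convexity and (b2) give
$$2a_i\le f(x_i,x_{i+2})\le a_i+a_{i+1}+2c\|v\|^2/n^2.$$
Hence $na_i\le na_n+2c\|v\|^2$ for $0\le i\le n$. As $n\to\infty$, we have $na_0\to f'(x;v)$ and $na_n\to f'(y;v)$. This gives the first inequality and, together with (i), the second. □

## 3. Main results

We first assume (2.1). For $u:X\to\mathbb R$, put
$$D_hu(x)=\tfrac12\big(u(x+h)+u(x-h)\big)-u(x).$$
Call $u$ *$M$-convex* if $D_hu(x)\ge-M\|h\|^p$ for all $x,h$. Call it *$M$-concave* if $-u$ is $M$-convex, and *$M$-smooth* if it has both properties. Translations, convex combinations and finite-valued suprema preserve $M$-convexity.

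For bounded $u$, let $V_Nu$ be its largest $N$-convex minorant, and set
$$W_Nu=-V_N(-u),\qquad R_Nu=V_NW_Nu.$$
These operators commute with the addition of constants.

Part (i) of the next lemma uses a known translation argument; compare Kirchheim and Kristensen [19] and, for envelopes of this kind, Kryštof [20] and Azagra and Mudarra [21]. Part (ii) says that $R_N$ is almost local, at the price of an additive increase of the smoothness constant.

**Lemma 3.1.** *Let $M\ge0$, $\delta,\rho>0$ and $N=M+1600S\delta\rho^{-p}$. Let $U,\tilde U$ be bounded and $M$-smooth, and suppose that $|u-U|\le\delta$ and $|\tilde u-\tilde U|\le\delta$ on $X$. Then:*

(i) *$R_Nu$ is $N$-smooth and $|R_Nu-U|\le\delta$;*

(ii) *if $|u-\tilde u|\le\eta$ on $B(y,4\rho)$, then $|R_Nu(y)-R_N\tilde u(y)|\le\eta+\delta/200$.*

*Proof.* (i) The functions $U\pm\delta$ are $N$-smooth, so both envelopes preserve the bounds $U-\delta\le u\le U+\delta$.

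Put $v=W_Nu$ and $w=V_Nv$. For fixed $h$, the function
$$x\mapsto\tfrac12\big(w(x+h)+w(x-h)\big)-N\|h\|^p$$
is $N$-convex. It lies below $v$, because $w\le v$ and $v$ is $N$-concave. It therefore lies below $w$, which shows that $w$ is $N$-concave.

(ii) We first prove that
$$|u-\tilde u|\le\eta\text{ on }B(y,2\rho)\quad\Longrightarrow\quad|V_Nu(y)-V_N\tilde u(y)|\le\eta+\delta/400.\tag{3.1}$$
Put $\theta=1/800$ and $w=V_N\tilde u-\eta$. Then $w\le u\le U+\delta$ on $B(y,2\rho)$. By (2.1), the function
$$w_1(z)=(1-\theta)w(z)+\theta\big(U(z)-\delta-1600\,\delta\rho^{-p}\|z-y\|^p\big)$$
is $N$-convex. We have $w_1\le u$ on $B(y,2\rho)$, and $w_1(z)\le U(z)-\delta$ when $\rho\le\|z-y\|\le2\rho$.

Define $w_2=\max\{w_1,U-\delta\}$ on $B(y,2\rho)$ and $w_2=U-\delta$ elsewhere. Then $U-\delta\le w_2\le u\le U+\delta$. We check that $w_2$ is $N$-convex. If $w_2(z)=U(z)-\delta$, then $D_hw_2(z)\ge D_hU(z)$. Otherwise, $\|z-y\|<\rho$ and $w_2(z)=w_1(z)$. In that case $D_hw_2(z)\ge D_hw_1(z)$ for $\|h\|\le\rho$, while for $\|h\|>\rho$,
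$$D_hw_2(z)\ge D_hU(z)-2\delta\ge-N\|h\|^p.$$
Consequently,
$$V_Nu(y)\ge w_1(y)\ge w(y)-2\theta\delta=V_N\tilde u(y)-\eta-\delta/400.$$
Exchanging $u$ and $\tilde u$ proves (3.1), and changing signs gives the same statement for $W_N$. Apply the latter at each point of $B(y,2\rho)$, and then apply (3.1) to $W_Nu$ and $W_N\tilde u$. □

**Theorem 3.2.** *Let $X$ satisfy (2.1), let $1<q\le2$, and let $C\subset X$ be a closed set, not necessarily convex, of diameter $d\in(0,\infty)$. Suppose that $g:C\times C\to\mathbb R$ satisfies, for some $K>0$,*
$$|\Delta_g(x,y,z)|\le K(\|x-y\|^q+\|y-z\|^q),\quad\forall x,y,z\in C.$$
*For $0<t\le d$, put*
$$\omega_{p,q}(t)=\begin{cases}t^{q-1},&q<p,\\ t^{q-1}\log(ed/t),&q=p,\\ d^{q-p}t^{p-1},&q>p.\end{cases}$$
*Then there are $\varphi:C\to\mathbb R$ and $F:C\to X^*$ such that, whenever $t=\|x-y\|>0$,*
$$|g(x,y)-\varphi(y)+\varphi(x)-\langle Fx,y-x\rangle|\le LK\,t\,\omega_{p,q}(t),\tag{3.2}$$
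$$\|Fx-Fy\|\le LK\,\omega_{p,q}(t).\tag{3.3}$$
*The constant $L$ depends only on $p,q,S$.*

*Proof.* By scaling, we may assume $d=K=1$. Implied constants depend only on $p,q,S$. Choose any map $\pi:X\to C$ with $\|z-\pi z\|\le2\operatorname{dist}(z,C)$. Put $r_k=10^{-k}$ and $\delta_k=500r_k^q$.

We construct bounded $M_k$-smooth functions $U_x^k:X\to\mathbb R$, for $x\in C$, such that
$$|U_x^k(z)-U_y^k(z)-g(x,y)|\le\delta_k\quad\text{if }\|z-x\|,\|z-y\|\le r_k.\tag{3.4}$$
Fix $x_0\in C$, let $U_x^0$ be the constant $g(x,x_0)$, and let $M_0=0$. The left side of (3.4) is then $|\Delta_g(x,y,x_0)|\le2$, for all $z\in X$.

Suppose that level $k$ has been constructed. Put $\rho=r_{k+1}$ and
$$u_x(z)=\begin{cases}g(x,\pi z)+U^k_{\pi z}(z),&\|z-x\|\le5\rho,\\ U_x^k(z),&\text{otherwise}.\end{cases}$$
In the first case $\|z-\pi z\|\le10\rho=r_k$. Thus (3.4) gives $|u_x-U_x^k|\le\delta_k$ on $X$. Define
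$$M_{k+1}=M_k+1600S\delta_k\rho^{-p},\qquad U_x^{k+1}=R_{M_{k+1}}u_x.$$
By Lemma 3.1(i), $U_x^{k+1}$ is $M_{k+1}$-smooth and lies within $\delta_k$ of $U_x^k$.

Let $\|z-x\|,\|z-y\|\le\rho$. For every $w\in B(z,4\rho)$,
$$|u_x(w)-u_y(w)-g(x,y)|=|\Delta_g(x,y,\pi w)|\le(2\rho)^q+(15\rho)^q\le229\rho^q.$$
Lemma 3.1(ii), applied to $u_x$ and $u_y+g(x,y)$, gives
$$|U_x^{k+1}(z)-U_y^{k+1}(z)-g(x,y)|\le229\rho^q+\delta_k/200\le479\rho^q\le\delta_{k+1}.$$
This establishes level $k+1$.

The functions $U_x^k$ converge uniformly to a bounded function $U_x$, and $|U_x-U_x^k|\le2\delta_k$. Put $\sigma(t)=t\,\omega_{p,q}(t)$ for $t\le1$ and $\sigma(t)=1$ for $t>1$. If $r_{k+1}<t=\|h\|\le r_k$, then
$$|D_hU_x|\le M_kt^p+4\delta_k=O\Big(t^p\sum_{j=0}^kr_j^{q-p}+t^q\Big)=O(\sigma(t)).\tag{3.5}$$
Similarly, (3.4) gives
$$U_x(z)-U_y(z)-g(x,y)=O(t^q)\quad\text{if }\|z-x\|,\|z-y\|\le t.\tag{3.6}$$
For $t>1$, both final estimates follow from level $0$.

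Next, we differentiate $U_x$. Fix $z$ and put $\ell_n(h)=2^n(U_x(z+2^{-n}h)-U_x(z))$. By (3.5),
$$\ell_n(h)-\ell_{n+1}(h)=O\big(2^{n+1}\sigma(2^{-n-1}\|h\|)\big).$$
These bounds are summable, with sum $O(\sigma(\|h\|))$ when $\|h\|\le2$. So $\ell_n$ has a pointwise limit $\ell$. By (3.5), $\ell(h+h')+\ell(h-h')=2\ell(h)$, and $\ell(0)=0$. Hence $\ell$ is additive. It is bounded on the unit ball, so it is an element $U_x'(z)$ of $X^*$, and
$$U_x(z+h)=U_x(z)+\langle U_x'(z),h\rangle+O(\sigma(\|h\|)),\quad\|h\|\le2.\tag{3.7}$$

Set $\varphi(x)=-U_x(x)$ and $Fx=U_x'(x)$. Let $t=\|x-y\|$ and $\|h\|\le t$. Apply (3.6) at $z=y+h$, and use (3.7) to expand $U_x$ at $x$ and $U_y$ at $y$. Since $\sigma(2t)\le4\sigma(t)$, we obtain
$$\varphi(y)-\varphi(x)+\langle Fx,y-x\rangle-g(x,y)+\langle Fx-Fy,h\rangle=O(\sigma(t)).$$
The choice $h=0$ gives (3.2). Taking the supremum over $\|h\|\le t$ then gives (3.3). □

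Condition (b2) bounds $\Delta_f$ from one side only, and for pseudomonotone $f$ the other bound can fail. We therefore replace $f$ by a line integral.

Assume (b1)–(b3). If $\pm v$ are feasible at $z$, let $m(z;v)$ be the point of the interval $[-f'(z;-v),f'(z;v)]$ nearest to $0$. Equivalently, it is the median of $0$ and the two endpoints. It is odd and homogeneous in $v$.

Let $x,y\in C$ and $v=y-x$. By Lemma 2.6(ii) and the monotonicity of the median,
$$t\mapsto m(x+tv;v)+2ct\|v\|^2\ \text{ is nondecreasing on }(0,1),\tag{3.8}$$
$$m(x+tv;v)\ge\min\{f'(x;v),0\}-2ct\|v\|^2.\tag{3.9}$$
Exchanging $x$ and $y$ in (3.9) gives an upper bound. We may thus define
$$g(x,y)=\int_0^1m(x+tv;v)\,dt.\tag{3.10}$$
This bifunction is antisymmetric and additive along lines.

**Lemma 3.3.** *Let $X$ be any Banach space, and assume* (b1)–(b3) *and* (b4′). *Then the bifunction (3.10) satisfies*
$$|\Delta_g(x,y,z)|\le4c(\|x-y\|^2+\|y-z\|^2),\quad\forall x,y,z\in C.$$

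*Proof.* We may assume that $x,y,z$ are the vertices of a nondegenerate triangle $\Gamma$, with relative interior $\Gamma^\circ$. By John's theorem, its plane has a Euclidean norm with $|\cdot|\le\|\cdot\|\le\sqrt2|\cdot|$. On $\Gamma$, condition (b2) and its consequences hold for $|\cdot|$ with the constant $\kappa=2c$. It is enough to prove
$$|\Delta_g(x,y,z)|\le7\kappa\operatorname{area}(\Gamma).\tag{3.11}$$

*Step 1: $m$ is linear almost everywhere.* For $w\in\Gamma^\circ$, the function $f'(w;\cdot)$ on the plane is the support function of a compact convex set $B_w\subset\mathbb R^2$. These sets are locally bounded. To see this, surround a neighborhood of $w$ by a triangle with vertices $a_i\in\Gamma^\circ$, and bound $f'(w;a_i-w)$ from above by Lemma 2.6(ii). By (b4′), the map $w\mapsto B_w$ has closed graph. Hence $f'(\cdot;v)$ is upper semicontinuous, and in particular measurable.

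On each line parallel to $v\ne0$, at most one point satisfies both $f'(w;v)>0$ and $f'(w;-v)>0$. Indeed, two such points would give $f(w,w')>0$ and $f(w',w)>0$, contrary to (b1).

Apply Fubini's theorem to a countable dense set of directions. We find a set $\Gamma_0$ of full measure in $\Gamma^\circ$ such that, for $w\in\Gamma_0$, no linear functional takes both signs on $B_w$. Then $B_w$ lies on a ray from the origin. If $\beta(w)$ is its point nearest to the origin, we have
$$m(w;v)=\langle\beta(w),v\rangle,\quad w\in\Gamma_0.$$
By (3.8),
$$m(w;w'-w)\le m(w';w'-w)+2\kappa|w'-w|^2,\quad w,w'\in\Gamma^\circ.\tag{3.12}$$
Thus $\beta+2\kappa I$ is monotone on $\Gamma_0$, and Lemma 2.5 applies.

*Step 2: $|\operatorname{curl}\beta|\le7\kappa$.* The derivative of $\beta$ vanishes at almost every zero of $\beta$. Consider a point of differentiability at which $\beta\ne0$. Take it as the origin, and rotate the axes so that $\beta(0)=\beta_0e_2$ with $\beta_0>0$. Let $\ell(w)=\beta(0)+Jw$ be the linearization of $\beta$.

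In (3.12), divide by $|w'-w|$ and let $w'\to w$ through $\Gamma_0$, with limiting direction $v$. Since $m$ is odd, we obtain
$$m(w;v)=\langle\ell(w),v\rangle+o(|w|)$$
for all $w$ near $0$, uniformly in unit vectors $v$. We claim that also
$$f'(w;v)=\langle\ell(w),v\rangle+o(|w|)\quad\text{if }|v|=1,\ \langle\ell(w),v\rangle\le0.\tag{3.13}$$
The lower bound follows from $f'\ge m$. For the upper bound, put $v'=v-\epsilon e_2$, with $\epsilon=o(|w|)$ chosen so that $m(w;v')<0$ (at $w=0$, let $\epsilon\downarrow0$). Then $f'(w;v')=m(w;v')$, and $f'(w;v)\le f'(w;v')+\epsilon f'(w;e_2)$. This proves (3.13).

Fix $n$ and let $\tau\downarrow0$. Let $\gamma_1,\gamma_2$ be the solutions of
$$\gamma'(t)=-\ell_1(t,\gamma(t))/\ell_2(t,\gamma(t))$$
with $\gamma_1(0)=0$ and $\gamma_2(0)=-\tau$. For $0\le j\le n$, put $P_j=(j\tau,\gamma_1(j\tau))$ and $Q_j=(j\tau,\gamma_2(j\tau))$. On $[0,n\tau]$ both graphs have slope $O(\tau)$, and
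$$(\gamma_1-\gamma_2)'=-\big(J_{12}/\beta_0+O(\tau)\big)(\gamma_1-\gamma_2).$$
Therefore
$$|P_j-Q_j|=\tau-J_{12}j\tau^2/\beta_0+O(\tau^3),\qquad\ell_2(P_j)=\beta_0+J_{21}j\tau+O(\tau^2).\tag{3.14}$$

The unit tangents $v$ to the graphs are orthogonal to $\ell$, so $f'(w;\pm v)=o(\tau)$ along them by (3.13). Inscribe polygons with $2^i$ sides, apply both parts of Lemma 2.6, and let $i\to\infty$. For $|j-j'|=1$, this gives
$$f(P_j,P_{j'}),\ f(Q_j,Q_{j'})\le\kappa\tau^2+o(\tau^2).$$
Now apply (b2) to $P_j,P_{j'},Q_j$ and then to $P_{j'},Q_{j'},Q_j$. The error terms add up to $5\kappa\tau^2+o(\tau^2)$. Hence
$$|f(P_j,Q_j)-f(P_{j'},Q_{j'})|\le7\kappa\tau^2+o(\tau^2).$$

On the other hand, Lemma 2.6(ii) gives
$$f'(P_j;Q_j-P_j)\le f(P_j,Q_j)\le f'(Q_j;Q_j-P_j)+3\kappa|P_j-Q_j|^2.$$
By (3.13) and (3.14), it follows that
$$\big|f(P_j,Q_j)+\beta_0\tau+(J_{21}-J_{12})j\tau^2\big|\le(|J_{22}|+3\kappa)\tau^2+o(\tau^2).$$
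Comparing $j=0$ with $j=n$, we obtain
$$n|J_{21}-J_{12}|\le7\kappa n+2|J_{22}|+6\kappa.$$
Letting $n\to\infty$ proves the bound on the curl.

*Step 3: integration.* Suppose that $u_j\to u$ in $\Gamma$. Then $\limsup f(u_j,u)\le0$ by (b4′). Also $\limsup f(u,u_j)\le0$, because a finite convex function on a triangle is upper semicontinuous. If in addition $u_j'\to u'$ in $\Gamma$, two applications of (b2) in each direction give
$$\limsup_j|f(u_j,u_j')-f(u,u')|\le2\kappa|u-u'|^2.$$

Consider segments $[a_j,a_j+v_j]\subset\Gamma$ with $a_j\to a$ and $v_j\to v$. For $0<t<1$, put $w_j=a_j+tv_j$ and $w=a+tv$. The last inequality and Lemma 2.6(ii) give, for small $s>0$,
$$\limsup_jf'(w_j;v_j)\le f'(w+sv;v)+5\kappa s|v|^2,$$
$$\liminf_jf'(w_j;v_j)\ge f'(w-sv;v)-5\kappa s|v|^2.$$
Along the segment, $f'(\cdot;\pm v)$ have only countably many discontinuities. Thus $m(w_j;v_j)\to m(w;v)$ for almost every $t$. It follows that $g(a_j,a_j+v_j)\to g(a,a+v)$ whenever the integrands are uniformly bounded.

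The line integral of a mollification of $\beta$ along a segment in $\Gamma^\circ$ is an average of $g$ over translates of that segment. It therefore converges to the value of $g$ on the segment. Green's theorem and Step 2 now give (3.11) for triangles contained in $\Gamma^\circ$.

Finally, shrink $\Gamma$ toward its centroid by the factor $1-s$, and let $s\downarrow0$. We must bound the integrands uniformly. By (3.9) and symmetry, it suffices to bound $f'(x_s;y-x)$ from below, where
$$x_s=u_s+\tfrac s3(y-x),\qquad u_s=x+\tfrac s3(z-x).$$
By Lemma 2.6(ii), (b2) and (b3),
$$\tfrac s3f'(x_s;y-x)\ge f(u_s,x_s)-O(s^2)\ge f(x,x_s)-f(x,u_s)-O(s^2)\ge-O(s).$$
This is the required bound, and (3.11) follows. □

**Theorem 3.4.** *Let $X$ satisfy (2.1), and let $f$ satisfy* (b1)–(b3) *and* (b4′) *on a bounded closed convex set $C$. Then $f$ has a mixed form $(F,\varphi)$ such that, whenever $t=\|x-y\|>0$,*
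$$\|Fx-Fy\|\le Lc\,\omega_{p,2}(t),$$
$$\varphi(y)\ge\varphi(x)+\langle\eta,y-x\rangle-Lc\,t\,\omega_{p,2}(t),\quad\forall\eta\in\partial\varphi(x).\tag{3.15}$$
*The constant $L$ depends only on $p$ and $S$.*

*Proof.* By Lemma 3.3, we may apply Theorem 3.2 with $q=2$ to the bifunction (3.10). This gives $F$, $\varphi$ and the estimate for $F$. By (3.2) and (3.10), $\varphi$ is continuous on segments.

Fix $x\in C$. For feasible $v$, put
$$\mu(v)=\lim_{t\downarrow0}m(x+tv;v)=\lim_{t\downarrow0}g(x,x+tv)/t.$$
By (3.8),
$$g(x,y)\ge\mu(y-x)-c\|y-x\|^2.\tag{3.16}$$
Together with (3.2), this shows that
$$Fx+\partial\varphi(x)=\{\xi\in X^*:\langle\xi,v\rangle\le\mu(v)\text{ for all feasible }v\},\tag{3.17}$$
and it also gives (3.15).

We have
$$\min\{f'(x;v),0\}\le\mu(v)\le f'(x;v).\tag{3.18}$$
The first inequality follows from (3.9). For the second, use $m(x+tv;v)\le f(x+tv,x+sv)/(s-t)$ for $0<t<s$. Let $t\downarrow0$, using (b4′), and then let $s\downarrow0$. By (3.17) and (3.18), $Fx+\partial\varphi(x)\subset T_f(x)$.

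Next, $\mu$ is sublinear. Let $a=x+tv$ and $b=x+tw$ have midpoint $z$. By (3.8), $g(z,a)+g(z,b)\ge-O(t^2)$. Lemma 3.3 then gives
$$g(x,a)+g(x,b)\ge2g(x,z)-O(t^2).$$
Dividing by $t$ and letting $t\downarrow0$, we get $\mu(v)+\mu(w)\ge\mu(v+w)$.

Let $\xi\in T_f(x)$, a set which is nonempty by (b3). By (3.18), $\mu(v)\ge-\|\xi\|\|v\|$. Hence
$$w\mapsto\inf\{\mu(v)+\|\xi\|\|w-v\|:v\text{ feasible at }x\}$$
is finite and sublinear on $X$. By the Hahn–Banach theorem, it has a linear minorant $\xi'$. Then $\|\xi'\|\le\|\xi\|$, and $\xi'$ belongs to the set (3.17). That set is therefore nonempty and has the same distance from $0$ as $T_f(x)$. □

We turn to the converse. From here on, $X$ is an arbitrary Banach space.

**Lemma 3.5.** *Let $(F,\varphi)$ be a mixed form of $f$, with $F$ continuous. Suppose that $f(z,w)=\chi(w)-\chi(z)$ for all $z,w\in[x,y]$, where $\chi$ is convex and continuous on $[x,y]$. Then*
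$$\varphi(y)-\varphi(x)=f(x,y)-\int_0^1\langle F(x+t(y-x)),y-x\rangle\,dt.$$

*Proof.* Put $v=y-x$ and $z_t=x+tv$, and consider the continuous function
$$\theta(t)=\varphi(z_t)-\chi(z_t)+\int_0^t\langle Fz_s,v\rangle\,ds.$$
Outside a countable subset of $(0,1)$, the function $\chi(z_t)$ is differentiable. Its derivative there equals $\langle Fz_t+\eta,v\rangle$ for any $\eta\in\partial\varphi(z_t)$. At such points,
$$\liminf_{s\to0}\frac{\theta(t+s)-\theta(t)}{|s|}\ge0.$$
A continuous function whose lower right Dini derivative is nonnegative outside a countable set is nondecreasing. Applying this to $\theta(t)$ and $\theta(1-t)$ shows that $\theta$ is constant. □

**Lemma 3.6.** *Let $E,G$ be subspaces of $X$, and put $a=\operatorname{dist}(\cdot,G)$ and $b=\operatorname{dist}(\cdot,E)$. On a closed convex set $C\subset B(0,1)$, define*
$$f(x,y)=(1-b(x))(a(y)-a(x))+a(x)(b(y)-b(x)).\tag{3.19}$$
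*Then $f$ is Lipschitz and antisymmetric, and satisfies* (b1)–(b3) *with $c=1$.*

*Let $(F,\varphi)$ be a mixed form of $f$ with $F$ continuous. Let $Y,Z$ be independent dyadic martingales in $E,G$, with steps $h_n,k_n$ and final values $\bar Y,\bar Z$. If all the sums $Y_i+Z_j$ lie in $C$, then*
$$2\,\mathbb Ea(\bar Y)\,\mathbb Eb(\bar Z)\le\mathbb E\sum_n\|h_n\|\omega_F(\|h_n\|)+\mathbb E\sum_n\|k_n\|\omega_F(\|k_n\|).\tag{3.20}$$

*Proof.* The functions $a,b$ are convex and $1$-Lipschitz, with values in $[0,1]$ on $C$. So $f$ is Lipschitz and satisfies (b3). Antisymmetry, (b1) and (b2) follow from
$$f(x,y)=a(x)b(y)-b(x)a(y)+a(y)-a(x),$$
$$\Delta_f(x,y,z)=(a(y)-a(x))(b(z)-b(y))-(b(y)-b(x))(a(z)-a(y)).$$

Put $P=\varphi-(1-b)a$ and $Q=\varphi-ab$. On a segment parallel to $E$, the function $b$ is constant, so Lemma 3.5 applies with $\chi=(1-b)a$. For $h\in E$ and $x\pm h\in C$, it gives
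$$2|D_hP(x)|=\Big|\int_0^1\langle F(x+th)-F(x+(t-1)h),h\rangle\,dt\Big|\le\|h\|\omega_F(\|h\|).$$
In the same way, $2|D_kQ(x)|\le\|k\|\omega_F(\|k\|)$ for $k\in G$.

Define
$$\mathcal L\psi=\mathbb E\big[\psi(\bar Y+\bar Z)-\psi(\bar Y)-\psi(\bar Z)+\psi(0)\big].$$
For $z=0$ and for each value $z$ of $\bar Z$, we have
$$\mathbb E[P(\bar Y+z)-P(z)]=\sum_n\mathbb E\,D_{h_n}P(Y_{n-1}+z).$$
Hence $|\mathcal LP|$ is at most the first sum in (3.20). Likewise, $|\mathcal LQ|$ is at most the second. Finally,
$$\mathcal L(P-Q)=\mathcal L(2ab-a)=2\,\mathbb Ea(\bar Y)\,\mathbb Eb(\bar Z).\qquad\square$$

**Lemma 3.7.** *In each of the following cases, there is a dyadic martingale in $B(0,1/2)$ with $\mathbb E\|Y_N\|\ge1/16$ and with the stated property.*

(i) *If $X$ is not superreflexive and $N$ is given, it has $N$ steps, each of norm at most $1/(2N)$.*

(ii) *If $X$ is not $p$-smoothable and $\gamma>0$ is given, it satisfies $\mathbb E\sum_n\|h_n\|^p\le\gamma$.*

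*Proof.* (i) Apply Lemma 2.3 with $m=2^N$, and put $I_0=\{1,\dots,m\}$. Let $j_n$ be the last element of the left half of $I_{n-1}$, and put $h_n=x_{j_n}/(2N)$. Let $I_n$ be the left half of $I_{n-1}$ if $\varepsilon_n=1$, and the right half otherwise. If $I_N=\{i\}$, then $i\le j_n$ exactly when $\varepsilon_n=1$. Thus
$$\|Y_N\|\ge\langle x_i^*,Y_N\rangle=\#\{n:\varepsilon_n=1\}/(4N),$$
and the right side has mean $1/8$.

(ii) Write $Y^*=\max_n\|Y_n\|$ and $s=(\sum_n\|h_n\|^p)^{1/p}$. We first show that no constant $B$ satisfies
$$\lambda^p\,\mathbb P(Y^*>\lambda)\le B\,\mathbb Es^p\tag{3.21}$$
for all dyadic martingales and all $\lambda>0$. We use Burkholder's good-$\lambda$ argument [22].

Suppose that (3.21) holds, and let $0<\epsilon\le1$. Keep the step $h_n$ only when $\max_{i<n}\|Y_i\|>\lambda$ and $\sum_{i\le n}\|h_i\|^p\le(\epsilon\lambda)^p$. This gives a dyadic martingale whose maximal norm exceeds $\lambda$ on the event $\{Y^*>3\lambda,\ s\le\epsilon\lambda\}$. Applying (3.21) to it yields
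$$\mathbb P(Y^*>3\lambda)\le\mathbb P(s>\epsilon\lambda)+B\epsilon^p\,\mathbb P(Y^*>\lambda).$$
Integration against $p\lambda^{p-1}d\lambda$ gives $(3^{-p}-B\epsilon^p)\,\mathbb E(Y^*)^p\le\epsilon^{-p}\,\mathbb Es^p$. For small $\epsilon$, this contradicts Lemma 2.2.

After scaling, we therefore find a martingale with $\theta=\mathbb P(Y^*>1/4)>0$ and $\mathbb Es^p\le\gamma\theta$. Run finitely many independent copies one after another. Shorten every step longer than $1/4$ to length $1/4$, and freeze the process once its norm is at least $1/8$.

The resulting martingale stays in $B(0,3/8)$, and a shortened step always freezes it. Each copy that is started thus freezes it with probability at least $\theta$. So its expected sum of $p$-th powers of step norms is at most $\sum_{j\ge0}(1-\theta)^j\,\mathbb Es^p\le\gamma$. With enough copies, it is frozen with probability at least $1/2$, and its final expected norm is at least $1/16$. □

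Let $\mathcal E(X)$ be the class of bifunctions satisfying (b1)–(b3) and (b4′) on bounded closed convex subsets of $X$.

**Theorem 3.8.** *Let $X$ be a real Banach space.*

(i) *Every $f\in\mathcal E(X)$ has a mixed form with uniformly continuous $F$ if and only if $X$ is superreflexive.*

(ii) *Let $0<\alpha<1$. Every $f\in\mathcal E(X)$ has a mixed form with $\alpha$-Hölder $F$ if and only if $X$ is $(1+\alpha)$-smoothable.*

(iii) *If $X$ is $2$-smoothable, every $f\in\mathcal E(X)$ has a mixed form with $\omega_F(t)=O(t\log(1/t))$ as $t\downarrow0$.*

(iv) *Let $X$ be infinite dimensional, and let $\omega$ be positive and nondecreasing with*
$$\liminf_{t\downarrow0}\frac{\omega(t)}{t\log(1/t)}=0.$$
*Then some $f\in\mathcal E(X)$ has no mixed form with $\omega_F=O(\omega)$ at $0$.*

*All the counterexamples can be chosen Lipschitz and antisymmetric, hence monotone. Those in* (ii) *and* (iv) *can be chosen on compact sets, so that they satisfy* (b1)–(b4).

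*Proof.* An equivalent renorming changes only the constants. So (iii) and the sufficiency in (i) and (ii) follow from Theorem 3.4 and Lemma 2.2.

*Necessity in* (i). Suppose that $X$ is not superreflexive. Then no closed subspace of finite codimension is superreflexive. By Lemma 2.4, choose subspaces $X_j$ such that $X_{2n-1}$ and $X_{2n}$ each contain a martingale from Lemma 3.7(i) with $n$ steps.

Let $E$ and $G$ be the spans of the odd and the even subspaces. Then $a\ge\|\cdot\|/4$ on $X_{2n-1}$, and $b\ge\|\cdot\|/4$ on $X_{2n}$. Consider (3.19) on $B(0,1)$. For any mixed form with continuous $F$, (3.20) gives
$$2\cdot64^{-2}\le\omega_F(1/(2n)),\quad\forall n.$$
Thus $F$ is not uniformly continuous.

*Necessity in* (ii). Suppose that $X$ is not $p$-smoothable, where $p=1+\alpha$. The same is then true of its closed subspaces of finite codimension. Repeat the construction, using Lemma 3.7(ii) with $\gamma=8^{-n}$ for the $n$-th pair of martingales. Then multiply that pair by $2^{-n}$.

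The values of all the sums $Y_i+Z_j$, over all pairs, form a sequence tending to $0$. Its closed convex hull $C$ is compact. If (3.19) on $C$ had a mixed form with $\omega_F(t)\le Lt^\alpha$, then (3.20) would give
$$2\cdot64^{-2}\,4^{-n}\le2L\,8^{-n},\quad\forall n,$$
which is impossible.

*Proof of* (iv). Choose $0<r_k\le4^{-k}$ with
$$\omega(2r_k)\le4^{-k}r_k\log(1/r_k),$$
and put $n_k=\lfloor1/r_k\rfloor$. By Dvoretzky's theorem, we can choose the subspaces $X_k$ in Lemma 2.4 of dimension $n_k$, with coordinates in which $|x|_2\le\|x\|\le2|x|_2$. Let $Q_k\subset X_k$ be the cube $[-r_k,r_k]^{n_k}$. It lies in $B(0,2^{1-k})$. Hence
$$C=\Big\{\sum_kx^k:x^k\in Q_k\Big\}$$
is compact and convex, and each map $x\mapsto x^k$ is affine and $4$-Lipschitz.

Fix $k$ and write $n=n_k$, $r=r_k$. Put $H_i=\sum_{j=1}^i1/j$, $H_0=0$ and $\lambda=rH_n$. Let $J$ be the $n\times n$ skew matrix with entries $1/(i-j)$ off the diagonal. Hilbert's inequality [23] says that its Euclidean operator norm is at most $\pi$. With $|x|$ now denoting the coordinatewise absolute value, define on $Q_k$
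$$f_k(x,y)=\big\langle J|x|+\lambda\mathbf 1,\ |y|-|x|\big\rangle.$$
This bifunction is antisymmetric. The coordinates of $J|x|+\lambda\mathbf 1$ lie in $[0,2\lambda]$. So $f_k(x,\cdot)$ is convex and Lipschitz, with constant $2\lambda\sqrt n\le4$. Also,
$$\Delta_{f_k}(x,y,z)=\big\langle J(|y|-|x|),|z|-|y|\big\rangle.$$
Consequently $f(x,y)=\sum_k2^{-k}f_k(x^k,y^k)$ is Lipschitz and antisymmetric on $C$, and satisfies (b1)–(b4) with $c=8\pi$.

Suppose that $(F,\varphi)$ is a mixed form of $f$ with $\omega_F=O(\omega)$. Then $F$ is continuous. In $Q_k$, consider $Y_i=r\sum_{j\le i}\varepsilon_je_j$. Lemma 3.5 applies, with affine $\chi$, to each segment $[Y_{i-1},Y_i]$ and to $[0,Y_n]$. On these segments,
$$f(Y_{i-1},Y_i)=2^{-k}(r^2H_{i-1}+\lambda r),\qquad f(0,Y_n)=2^{-k}\lambda nr.$$

Compute $\mathbb E\varphi(Y_n)-\varphi(0)$ along both routes. The terms $\langle FY_{i-1},Y_i-Y_{i-1}\rangle$ and $\langle F0,Y_n\rangle$ have mean zero, and $\sum_{i=1}^nH_{i-1}=n(H_n-1)$. We obtain
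$$2^{-k}nr^2(H_n-1)\le2nr\,\omega_F(2r)+2\sqrt n\,r\,\omega_F(2\sqrt n\,r)\le6nr\,\omega_F(2r),$$
where the last step uses subadditivity. Since $H_n\ge\log(1/r)$,
$$\omega_F(2r_k)\ge\tfrac16\,2^{-k}r_k\big(\log(1/r_k)-1\big).$$
Thus $\omega_F(2r_k)/\omega(2r_k)\to\infty$, a contradiction. □

For monotone bifunctions, Theorem 3.2 describes $f$ itself. It also covers Hölder-type conditions and needs no semicontinuity in the first argument.

**Corollary 3.9.** *Let $X$ be $p$-smooth, let $C$ be bounded, closed and convex, and let $1<q\le2$. Suppose that $f$ satisfies* (b3), *$f(x,x)=0$, $f(x,y)+f(y,x)\le0$ and*
$$f(x,z)\le f(x,y)+f(y,z)+c(\|x-y\|^q+\|y-z\|^q).\tag{3.22}$$
*Then there are $F,\varphi$ satisfying (3.2) and (3.3) with $g=f$ and $K=3c$, and $T_f=F+\partial\varphi$.*

*If $q<p$, then, under the other assumptions, (3.22) holds for some $c$ if and only if*
$$f(x,y)=\langle Fx,y-x\rangle+\varphi(y)-\varphi(x)+O(\|x-y\|^q)$$
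*uniformly on $C\times C$, for some $\varphi$ and some $(q-1)$-Hölder $F$.*

*Proof.* Inequality (3.22) bounds $\Delta_f$ from below. Applying it to $y,x,z$ and using monotonicity gives
$$\Delta_f(x,y,z)\le c(\|x-y\|^q+\|x-z\|^q)\le3c(\|x-y\|^q+\|y-z\|^q).$$
So Theorem 3.2 applies. By (3.2), $Fx+\partial\varphi(x)$ is the Fréchet subdifferential at $x$ of the convex function $f(x,\cdot)$, which is $T_f(x)$.

Conversely, the stated representation gives
$$\Delta_f(x,y,z)=\langle Fy-Fx,z-y\rangle+O(\|x-y\|^q+\|y-z\|^q),$$
and (3.22) follows from Young's inequality. □

The next statement, for the split problem of [4], follows at once from Lemma 2.2 and Theorem 3.4.

**Corollary 3.10.** *Let $X_1,X_2$ be superreflexive, let $A:X_1\to X_2$ be bounded and linear, and let $f_i\in\mathcal E(X_i)$ be defined on $C_i$. Then $f_1,f_2$ have mixed forms $(F_i,\varphi_i)$ with Hölder continuous operators. For $x\in C_1\cap A^{-1}(C_2)$, we have $x\in EP(f_1)$ and $Ax\in EP(f_2)$ if and only if*
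$$0\in F_1x+\partial\varphi_1(x)\quad\text{and}\quad0\in F_2(Ax)+\partial\varphi_2(Ax).$$

**Remark 3.11.** If $C$ is unbounded, Theorem 3.4 applies to its intersection with a ball. This restriction does not change $T_f$ at points interior to the ball. The potential is only shown to be semiconvex in the sense of (3.15), and its construction is an existence proof rather than a numerical procedure. By Theorem 3.8(ii), the conclusion of Theorem 3.8(iii) forces $X$ to be $p$-smoothable for every $p\in(1,2)$. We do not know whether it forces $X$ to be $2$-smoothable.

## 4. Examples

The first example shows that a single explicit bifunction attains the optimal modulus in $L^s$ for $1<s<2$.

**Example 4.1.** Let $1\le s<2$, and let $C$ be the unit ball of $L^s[0,1]$. Define $f$ by (3.19) with
$$a(x)=\Big(\int_0^{1/2}|x|^s\Big)^{1/s},\qquad b(x)=\Big(\int_{1/2}^1|x|^s\Big)^{1/s}.$$
Here $E$ and $G$ consist of the functions supported in the first and the second half of the interval. By Lemma 3.6, $f$ is monotone and satisfies (1.1) with $c_1=c_2=1$.

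In each half, take a martingale with $N$ disjointly supported steps of norm $t_N=\frac12N^{-1/s}$. Both final values have norm $1/2$. For every mixed form with continuous $F$, (3.20) gives $\frac12\le2Nt_N\,\omega_F(t_N)$, that is, $\omega_F(t_N)\ge2^{s-2}t_N^{s-1}$. Since $t_N\le2t_{N+1}$,
$$\omega_F(t)\ge\tfrac12\,t^{s-1},\quad0<t\le\tfrac12.$$
Together with Theorem 3.8, this gives the optimal modulus for the class $\mathcal E(L^s[0,1])$.

| Exponent | Optimal modulus of $F$ |
|---|---|
| $s=1$ or $s=\infty$ | none: uniform continuity can be impossible |
| $1<s<2$ | $t^{s-1}$ |
| $2\le s<\infty$ | $t\log(1/t)$ |

The second example explains why Definition 2.1 asks for an inclusion rather than an equality.

**Example 4.2.** Let $C=[0,1]$ and $f(x,y)=\max\{y-x,\,2(y-x)\}$. Then $f$ satisfies (b1)–(b4), and $T_f(x)=[1,2]$ for $0<x<1$. A function of one real variable has more than one Fréchet subgradient at only countably many points. So $T_f=F+\partial\varphi$ is impossible. Formula (3.10) gives $g(x,y)=y-x$, and $F=1$, $\varphi=0$ is a mixed form of $f$.
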